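# Principal Component Regression from Crude Ridge Regression and Noise-Shaped Matrix Chebyshev Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of principal component projection (PCP) when the ridge regression solver is crude, meaning that one call only shrinks the error by a factor $\delta$, say $1/2$. For threshold accuracy $1\pm\gamma$ and error $\varepsilon$, the worst-case number of solver calls and matrix-vector products is
$$\Theta\Big(\frac{\log(1/\varepsilon)}{\gamma}+\frac{\log(1/\gamma)\log^2(1/\varepsilon)}{\log(1/\delta)}\Big).$$
For constant $\delta$, the best previous reduction costs $O(\gamma^{-1}\log^2(1/\gamma\varepsilon))$. Our bound shows that for small $\gamma$, a solver with error $1/2$ is as good as an exact one, up to a constant factor. The algorithm extends to principal component regression (PCR).

Our main tool is to feed the residuals of earlier solves into later right-hand sides, so that large errors cancel in the output. The same tool shows that the cost of any matrix Chebyshev sum is governed by the log-determinant of the Hankel matrix of its coefficients.

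## 1 Introduction

Given a data matrix $\mathbf A$ with $\|\mathbf A\|\le1$ and a threshold $\lambda$, one often wants to discard the directions in which $\mathbf A^\top\mathbf A$ has eigenvalue below $\lambda$. This leads to two tasks:

> PCP: project a given vector onto the remaining eigenvectors.
>
> PCR: solve least squares over the span of those eigenvectors.

Frostig *et al.* [9] showed that both tasks reduce to ridge regression, with no eigenvector ever computed. Allen-Zhu and Li [1] brought the number of ridge regressions down to $O(\gamma^{-1}\log(1/\gamma\varepsilon))$. Here $\varepsilon$ is the error, and eigenvalues within a factor $1\pm\gamma$ of $\lambda$ may be treated either way.

These ridge regressions are expensive, because each must be solved to accuracy $\mathsf{poly}(\gamma\varepsilon)$. An iterative solver pays for every digit it produces. We therefore ask:

> *How many digits of ridge regression does PCP need in total?*

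### 1.1 Counting Digits Instead of Calls

Call a ridge solver *$\delta$-crude* if it has relative error $\delta$ in the energy norm (see Def. 2.2). For constant $\delta$, this could be a few epochs of a variance-reduced method, or one application of a good preconditioner. A *round* is one solver call and one multiplication by $\mathbf A^\top\mathbf A$. With $\delta=1/2$ and iterative refinement, the algorithm of [1] takes

$$\boxed{O\big(\gamma^{-1}\log^2(1/\gamma\varepsilon)\big)\text{ rounds.}}$$

We prove that the true complexity is

$$\boxed{\Theta\big(\gamma^{-1}\log(1/\varepsilon)+\log(1/\gamma)\log^2(1/\varepsilon)\big)\text{ rounds.}}$$

*Remark* 1.1. The first term is needed even with an exact solver. It dominates once $\gamma^{-1}\ge\log(1/\varepsilon)\log\log(1/\varepsilon)$, and in particular in the setting $\gamma\approx\varepsilon$ recommended in [1]. In this regime, accurate solves bring no asymptotic benefit. For constant $\gamma$, on the other hand, the square on $\log(1/\varepsilon)$ cannot be removed.

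*Remark* 1.2. The first term is the polynomial degree needed to approximate $\operatorname{sgn}(x)$ on $\gamma\le|x|\le1$ [8]. The second is Zolotarev's rational degree for the same problem (see [13]), multiplied by the cost of one accurate solve.

### 1.2 From Stability to Noise Shaping

The method of [1] applies a Chebyshev sum to $\mathbf S=(\mathbf A^\top\mathbf A+\lambda\mathbf I)^{-1}(\mathbf A^\top\mathbf A-\lambda\mathbf I)$. Its stability theorem says that small errors in the solves cause a small error in the output. We will let the errors be large.

This is possible because the residual $r_k$ of the $k$-th solve can be computed. Suppose we subtract a linear combination of earlier residuals from each right-hand side. The errors that enter the recurrence then form the sequence $\mathbf Nr$, where $\mathbf N$ is a unit lower triangular matrix of our choice. We cannot make $\mathbf N$ small, since $\det\mathbf N=1$. We can, however, steer the errors away from the patterns to which the output is sensitive.

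**Main Challenges.** Two difficulties remain.

- FEEDBACK. Each error changes the later right-hand sides, and hence the later errors. In a Chebyshev recurrence of length $n$, this loop has gain $\mathsf{poly}(n)$. Suppressing it directly costs $\log n$ digits per step.
- OPTIMALITY. An argument about polynomial degree yields only one factor of $\log(1/\varepsilon)$. To get two, we must show that many accurate solves cannot share their work.

### 1.3 Our Results and Main Ideas

We first treat an arbitrary sum $p=\sum_{k=0}^nc_k\mathcal T_k$. Let $\mathbf H=(c_{i+j+1})$ be its Hankel matrix, and put
$$\Phi=\tfrac12\log\det(\mathbf I+\mathbf H^2/\varepsilon^2).$$
For $\delta=1/2$ and $|c_k|\le1$, computing $p(\mathbf S)\chi$ takes $\Theta(\Phi)$ rounds in the worst case, up to an additive $O(n\log(n\log\frac1\varepsilon))$ (Theorems 3.1 and 7.2). For $p=\mathcal T_n$ we have $\Phi\ge n\log(1/\varepsilon)$. So for general sums at high accuracy, solving every system accurately as in [1] is optimal.

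The sign function is cheaper because it has only one singular point. We split it into pieces that live in windows of width $w\approx\gamma,2\gamma,4\gamma,\dots$ around zero. A piece of width $w$ needs about $w^{-1}\log(1/\varepsilon)$ steps. It is sensitive to only an $O(w)$ fraction of the frequencies in the error sequence, and a notch filter then lets us use about $1+w\log(1/\varepsilon)$ digits per step. To control FEEDBACK, we replace the Chebyshev recurrence by one that damps every eigenvalue away from the threshold (Theorems 5.2 and 6.2).

For OPTIMALITY, we hide a linear system with parameter $s$ in a Schur complement. From any $m$-round algorithm we extract a determinant that is a polynomial of degree at most $m$ in $s$. It is tiny near $s=1$, and it equals a Cauchy determinant at $s=0$. This forces $m$ to be large, even for adaptive randomized algorithms (Theorem 7.1).

### 1.4 Related Work

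Musco, Musco and Sidford [15] showed that the Lanczos method can replace the explicit polynomial of [1], again with highly accurate solves. Jin and Sidford [13] obtained better running times for some matrices by using Zolotarev approximations and a stochastic solver for *squared* ridge systems. That is a different oracle, and our result does not supersede theirs.

For linear systems, it is classical that a fixed relative tolerance suffices for the inner solves [10]. For matrix functions, the standard approach loosens the tolerance as the outer iteration converges [12, 18, 19]. Under linear convergence, this saves a constant factor in the total number of digits. Extrapolated initial guesses [2] are another way to reuse earlier solves.

Shaping errors by feedback is the principle of Sigma-Delta quantization, for which Güntürk [11] proved exponential accuracy (see also [6]). Choosing the feedback by a triangular factorization, as we do in Section 3, is also used for rounding neural network weights [4]. Our damped recurrence is a Faber recurrence (see [3]), and we analyze it by the small-gain argument of control theory [20]. Smoothing the sign function by $\operatorname{erf}$ is standard [14].

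Our reduction from general algorithms to linear ones adapts the rotation argument of [5, 7, 17]. The first term of our lower bound follows from those techniques and the known degree bound. Our factorization of a linear computation is in the spirit of Nisan [16]. To our knowledge, the upper bounds, the second term of the lower bound, and the characterization by $\Phi$ are new.

**Roadmap.**

- Section 2 fixes the model.
- Section 3 shapes the noise for an arbitrary Chebyshev sum.
- Sections 4 and 5 develop the damped recurrence and its filter.
- Section 6 gives our algorithms for PCP and PCR.
- Section 7 proves the lower bounds.

## 2 Preliminaries

Throughout, $\mathbf A\in\mathbb R^{d'\times d}$, $\|\mathbf A\|\le1$, $\lambda\in(0,1)$, and $\gamma,\varepsilon,\delta\in(0,1/2]$. We write $L=\log(1/\varepsilon)$, $\log_+=\max\{\log,0\}$, and $\sigma_k$ for the $k$-th largest singular value. Square brackets, as in $F[x,y]$, denote divided differences. Put
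$$\mathbf B=\mathbf I+\lambda^{-1}\mathbf A^\top\mathbf A,\qquad\text{so that}\qquad\mathbf S=\mathbf I-2\mathbf B^{-1}.$$
An eigenvalue $t\lambda$ of $\mathbf A^\top\mathbf A$ becomes the eigenvalue $\frac{t-1}{t+1}\in[-1,1]$ of $\mathbf S$. This has modulus at least $\gamma/3$ when $|t-1|\ge\gamma$. Let $\mathbf P_\mu$ project onto the eigenvectors of $\mathbf A^\top\mathbf A$ with eigenvalue at least $\mu$.

**Definition 2.1** ([1]). *A vector $\xi$ is a $(\gamma,\varepsilon)$-approximate PCP of $\chi$ if*

1. $\|\mathbf P_{(1+\gamma)\lambda}(\xi-\chi)\|\le\varepsilon\|\chi\|$,
2. $\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})\xi\|\le\varepsilon\|\chi\|$, *and*
3. $|\langle\nu,\xi-\chi\rangle|\le|\langle\nu,\chi\rangle|+\varepsilon\|\chi\|$ *for each unit eigenvector $\nu$ with eigenvalue in $[(1-\gamma)\lambda,(1+\gamma)\lambda]$.*

*A vector $x$ is a $(\gamma,\varepsilon)$-approximate PCR of $b$ if $\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})x\|\le\varepsilon\|b\|$ and $\|\mathbf Ax-b\|\le\|\mathbf Ax^*-b\|+\varepsilon\|b\|$, where $x^*=(\mathbf A^\top\mathbf A)^\dagger\mathbf P_{(1+\gamma)\lambda}\mathbf A^\top b$.*

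### 2.1 Crude Ridge Regression

Let $\|r\|_*=\|\mathbf B^{-1/2}r\|$. Since $\mathbf B\succeq\mathbf I$,
$$\|\mathbf B^{-1}r\|\le\|r\|_*\le\|r\|.\tag{2.1}$$

**Definition 2.2.** *A solver $\mathtt{Ridge}$ is $\delta$-crude if $\|u-\mathbf B\,\mathtt{Ridge}(u)\|_*\le\delta\|u\|_*$ for every $u$.*

Up to scaling, this is the guarantee used in [9]. It says that the solver, started at zero, multiplies the optimality gap of the ridge objective by at most $\delta^2$. The solver may be nonlinear and adversarial.

The routine $\mathtt{Refine}(v,\tau)$ starts from $y=0$ and $r=v$. It repeats the updates $y\leftarrow y+\mathtt{Ridge}(r)$, $r\leftarrow v-\mathbf By$ for $\lceil\log(1/\tau)/\log(1/\delta)\rceil$ rounds. It returns $(y,r)$ with
$$\mathbf By=v-r,\qquad\|r\|_*\le\tau\|v\|_*.$$

*Remark* 2.3. Our upper bounds use only that $\|\cdot\|_*$ is a Hilbert norm satisfying (2.1). So they also hold for Euclidean residuals, and thus for a $1/4$-approximate solver in the sense of [1, Def. 2.3]. If a randomized solver meets Def. 2.2 in conditional mean square, the same proofs bound the root-mean-square error of the output. No union bound over calls is needed.

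### 2.2 Chebyshev Polynomials

Let $\mathcal T_k$ and $\mathcal U_k$ be the Chebyshev polynomials of the first and second kind. On $[-1,1]$ we have $|\mathcal T_k|\le1$, $|\mathcal U_k|\le k+1$ and $|\mathcal T_k'|\le k^2$. The following follows by induction.

**Fact 2.4.** *If $d_{-1}=d_0=0$ and $d_{k+1}=2xd_k-d_{k-1}+g_k$, then $d_k=\sum_{j<k}\mathcal U_{k-1-j}(x)g_j$.*

The *$k$-grid* of $[-1,1]$ is $\{\cos(j\pi/k)\}_{j=0}^k$. The $k$-grid of another interval is its affine image.

**Fact 2.5.** *Let $q$ have degree at most $k$, with $|q|\le1$ on the $k$-grid of $[-1,1]$. Then*

- *(a) $|q(x)|\le|\mathcal T_k(x)|\le(|x|+\sqrt{x^2-1})^k$ for real $|x|\ge1$;*
- *(b) the coefficient of $x^2$ in $q$ has modulus at most $k^3$.*

Part (a) is Lagrange interpolation, since the basis polynomials alternate in sign at $x$. For (b), the discrete cosine formula bounds each Chebyshev coefficient of $q$ by $2$, and the coefficient of $x^2$ in $\mathcal T_j$ has modulus at most $j^2/2$.

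## 3 Noise Shaping for Any Chebyshev Sum

Let $p=\sum_{k=0}^nc_k\mathcal T_k$ have real coefficients and $n\ge2$. Let $\mathbf H=(c_{i+j+1})_{0\le i,j<n}$, with $c_k=0$ for $k>n$, and let $\Phi=\frac12\log\det(\mathbf I+\mathbf H^2/\varepsilon^2)$. Put $\omega_0=1/2$, $\omega_k=1$ for $k\ge1$, and $\mathbf\Omega=\mathsf{diag}(\omega_0,\dots,\omega_{n-1})$.

**Theorem 3.1.** *One can compute $p(\mathbf S)\chi$ to error $\varepsilon\|\chi\|$ in at most $n+\frac{\Phi+n\log(10n^3)}{\log(1/\delta)}$ rounds.*

*Proof.* Let $\mathbf\Gamma=\mathbf I+\varepsilon^{-2}\mathbf\Omega\mathbf H^2\mathbf\Omega$. Orthogonalize the coordinate vectors in the $\mathbf\Gamma$-inner product, from last to first. This gives a unit lower triangular $\mathbf N$ with $\mathbf N^\top\mathbf\Gamma\mathbf N=\mathsf{diag}(D_j^2)$. Reading off the diagonal entries and the determinant gives
$$D_j\ge1,\qquad|\mathbf N_{ij}|\le D_j,\qquad|(\mathbf H\mathbf\Omega\mathbf N)_{ij}|\le\varepsilon D_j,\qquad\textstyle\sum_j\log D_j\le\Phi.$$

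Assume $\|\chi\|=1$. Set $\tau=1/(10n^3)$, $u_{-1}=0$ and $u_0=\chi$. For $k=0,\dots,n-1$, compute
$$v_k=u_k-\sum_{j<k}\mathbf N_{kj}r_j,\qquad(y_k,r_k)=\mathtt{Refine}(v_k,\tau/D_k),\qquad u_{k+1}=2\omega_k(u_k-2y_k)-u_{k-1}.$$
Output $\sum_kc_ku_k$. The number of rounds is as claimed.

Put $e_k=\sum_{j\le k}\mathbf N_{kj}r_j$. Then $u_k-2y_k=\mathbf Su_k+2\mathbf B^{-1}e_k$, so Fact 2.4 gives
$$u_k-\mathcal T_k(\mathbf S)\chi=4\sum_{j<k}\omega_j\,\mathcal U_{k-1-j}(\mathbf S)\mathbf B^{-1}e_j.\tag{3.1}$$
We claim that $\|v_k\|_*\le2$ for all $k$. If this holds for all $j<k$, then $\|r_j\|_*\le2\tau/D_j$ and $\|e_j\|_*\le2n\tau$ for those $j$. By (3.1), $\|v_k\|_*\le1+8n^3\tau+2n\tau\le2$, which proves the claim.

By (3.1) again, the error of the output is $4\sum_{i,j<n}(\mathbf H\mathbf\Omega\mathbf N)_{ij}\,\mathcal U_i(\mathbf S)\mathbf B^{-1}r_j$. Its norm is at most $8n^3\tau\varepsilon\le\varepsilon$. □

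The term $n\log(10n^3)$ comes from FEEDBACK. The next two sections remove it for the functions that PCP needs.

## 4 A Damped Chebyshev Recurrence

The Chebyshev recurrence comes from the map $(z+z^{-1})/2$, which sends the unit circle onto $[-1,1]$. We use instead
$$\zeta(z)=\frac{(1+z^2)(3-z^2)}{2z}=\frac3{2z}+z-\frac{z^3}2,\qquad\mathbf G(z)=(\zeta(z)\mathbf I-\mathbf S)^{-1}.$$
The image of the unit circle is now a dumbbell around $[-1,1]$. It touches the interval only at $\zeta(\pm i)=0$, which is the threshold.

For a scalar or vector function $u$, write $\|u\|_\rho^2=\frac1{2\pi}\int_0^{2\pi}\|u(\rho e^{i\theta})\|^2d\theta$. Define $\|u\|_{*,\rho}$ in the same way from $\|\cdot\|_*$. If $u=\sum_ku_kz^k$, Parseval's identity gives $\|u\|_\rho^2=\sum_k\rho^{2k}\|u_k\|^2$. We prove the next lemma in Appendix A.

**Lemma 4.1.** *We have $\zeta(z)\notin[-1,1]$ for $0<|z|<1$. Hence $\mathbf G$ is analytic in the unit disk, with $\mathbf G(0)=0$. For $z=\rho e^{i\theta}$ with $\rho=1-h\in[0.9,1)$:*

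- *(a) $|1+z^2|^2\le4(h^2+\cos^2\theta)$ and $|1+z^2|^2\,\|\mathbf G(z)\|\le12$;*
- *(b) $\|\mathbf G\chi\|_\rho\le h^{-1/2}\|\chi\|$ for every $\chi$;*
- *(c) $\operatorname{Re}\big(\zeta(z)^2\big)\ge2\cos^2\theta-50h^2$ and $|z\zeta'(z)|\le5$.*

Part (a) is what controls FEEDBACK. Once the errors are filtered by $(1+z^2)^2$, the recurrence amplifies them by only a constant, however long it runs.

## 5 Noise Shaping for Localized Functions

**Definition 5.1.** *Let $w\in(0,2]$ and let $\ell\ge1$ be an integer. An entire function $f$, real on $\mathbb R$, is $(w,\ell)$-localized if*
$$|f(\zeta(\rho e^{i\theta}))|\le2\exp\big(\ell(1-\cos^2\theta/w^2)\big)\qquad\text{for all }\theta\text{ and all }\rho\in[1-w/20,1).$$

For such an $f$, define real numbers $a_k$ by the Laurent expansion
$$W(z)=-z\zeta'(z)f(\zeta(z))=\sum_{k\in\mathbb Z}a_kz^{-k}.$$
With $\alpha=\min\{1,12w\}$, our filter is
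$$\phi(z)=\frac{1+z^2}{1+(1-\alpha)z^2},\qquad N(z)=(1+z^2)^2\phi(z)^{2\ell}=1+\sum_{j\ge1}N_jz^j.$$

---

**Algorithm 1** $\mathtt{Shaped}(f,w,\ell,\chi)$

1. Set $n\leftarrow\lceil80\ell/w\rceil$, $\tau\leftarrow e^{-4\alpha\ell}/60$, $u_1\leftarrow\frac23\chi$, and $u_k\leftarrow0$ for $k\le0$.
2. **for** $k\leftarrow1$ **to** $n-1$ **do**
   - $v_k\leftarrow u_k-\sum_{j=1}^{k-1}N_jr_{k-j}$  ◇ *feed back earlier residuals*
   - $(y_k,r_k)\leftarrow\mathtt{Refine}(v_k,\tau)$  ◇ *$O(1)$ rounds if $w\ell=O(1)$*
   - $u_{k+1}\leftarrow\frac23(u_k-2y_k)-\frac23u_{k-1}+\frac13u_{k-3}$
3. **return** $\sum_{k=1}^na_ku_k$.

---

**Theorem 5.2.** *If $f$ is $(w,\ell)$-localized, then $\mathtt{Shaped}$ computes $f(\mathbf S)\chi$ to error $200e^{-\ell}\|\chi\|$ in $O\big(\frac\ell w+\frac{\ell^2}{\log(1/\delta)}\big)$ rounds.*

*Proof.* Each of the $O(\ell/w)$ steps takes $O(1+w\ell/\log(1/\delta))$ rounds, which gives the cost. For the error, let $\|\chi\|=1$, $h=w/40$ and $\rho=1-h$.

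**Step I: generating functions.** Define
$$r(z)=\sum_{k=1}^{n-1}r_kz^k,\qquad u(z)=\mathbf G(z)\big(\chi+2N(z)\mathbf B^{-1}r(z)\big),\qquad v(z)=u(z)-(N(z)-1)r(z).$$
In the algorithm, $u_k-2y_k=\mathbf Su_k+2\mathbf B^{-1}e_k$, where $e_k$ is the $k$-th coefficient of $Nr$. Compare coefficients in $\zeta u=\chi+\mathbf Su+2\mathbf B^{-1}Nr$. This shows that the algorithm's $u_1,\dots,u_n$ and $v_1,\dots,v_{n-1}$ are Taylor coefficients of $u$ and $v$. We write $u_k$ for the later coefficients too.

**Step II: the feedback loop is stable.** As a Möbius function of $z^2$, the map $\phi$ sends the unit disk to the disk with diameter $[0,\frac2{2-\alpha}]$. So $|\phi|\le1+\alpha\le e^\alpha$. On $|z|=\rho$, Lemma 4.1(a) gives
$$2|N|\,\|\mathbf G\|\le24|\phi|^{2\ell}\le24e^{2\alpha\ell},\qquad|N-1|\le5e^{2\alpha\ell}.$$
By Parseval's identity, (2.1) and Lemma 4.1(b),
$$\|r\|_{*,\rho}\le\tau\|v\|_{*,\rho}\le\tau h^{-1/2}+29\tau e^{2\alpha\ell}\|r\|_{*,\rho}.$$
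The left side is finite, and $29\tau e^{2\alpha\ell}\le1/2$. Therefore
$$\|r\|_{*,\rho}\le2\tau h^{-1/2},\qquad\|u\|_\rho\le2h^{-1/2}.\tag{5.1}$$

**Step III: at each frequency, either the filter or $f$ is small.** Put $t=|\cos\theta|/w$. We claim that on $|z|=\rho$,
$$60\tau\,|\phi|^{2\ell}\,|f(\zeta)|\le2e^{-\ell}e^{-t^2/2}.\tag{5.2}$$
For $t\ge2$, this follows from $60\tau|\phi|^{2\ell}\le1$ and $1-t^2\le-1-t^2/2$. For $t\le2$, it suffices to show $60\tau|\phi|^{2\ell}\le e^{-2\ell}$. If $\alpha=1$, this follows from $|\phi|\le e$. If $\alpha=12w$, it follows from
$$|\phi|\le|1+z^2|/\alpha\le4.1/12<1/e.$$

Next, $|\cos\theta|$ is at least $2/\pi$ times the distance from $\theta$ to the nearest zero of the cosine. Hence $\frac1{2\pi}\int e^{-t^2}d\theta\le w$. Let $\rho'=1-2h$. Using $|z\zeta'|\le5$, together with (5.2) and Def. 5.1, we get
$$\tau\|W\phi^{2\ell}\|_\rho\le\tfrac16e^{-\ell}\sqrt w,\qquad\|W\|_{\rho'}\le10e^\ell\sqrt w.\tag{5.3}$$

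**Step IV: the output.** For $x\in[-1,1]$, the function $\zeta-x$ has one pole and no zero in the unit disk. So the curve $\zeta(\rho e^{i\theta})$ has winding number $-1$ about $x$. Cauchy's formula on $|z|=\rho$ gives $f(\mathbf S)\chi=\frac1{2\pi}\int W\mathbf G\chi\,d\theta$. Also $\sum_{k\ge1}a_ku_k=\frac1{2\pi}\int Wu\,d\theta$. By Cauchy–Schwarz, (5.1) and (5.3),
$$\Big\|\sum_{k\ge1}a_ku_k-f(\mathbf S)\chi\Big\|\le24\|W\phi^{2\ell}\|_\rho\|r\|_{*,\rho}\le8\sqrt{40}\,e^{-\ell}.$$
Since $(\rho'/\rho)^n\le e^{-hn}\le e^{-2\ell}$, the omitted terms satisfy
$$\sum_{k>n}|a_k|\,\|u_k\|\le(\rho'/\rho)^n\|W\|_{\rho'}\|u\|_\rho\le20\sqrt{40}\,e^{-\ell}.$$
Finally, $28\sqrt{40}<200$. □

## 6 Algorithms and Main Theorems for PCP and PCR

Let $J=\lceil\log_2(6/\gamma)\rceil$. For $0\le j\le J$, put
$$w_j=2^{j+1-J},\qquad\ell_j=\lceil\log(400/\varepsilon)\rceil+j,\qquad\beta_j=\sqrt{2\ell_j}/w_j.$$
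Thus $\gamma/6<w_0\le\gamma/3$ and $w_J=2$. Define
$$f_j(x)=\operatorname{erf}(\beta_jx)-\operatorname{erf}(\beta_{j+1}x)\quad(j<J),\qquad f_J(x)=\operatorname{erf}(\beta_Jx).$$

---

**Algorithm 2** $\mathtt{CrudePCP}(\chi,\gamma,\varepsilon)$

**return** $\xi=\frac12\chi+\frac12\sum_{j=0}^J\mathtt{Shaped}(f_j,w_j,\ell_j,\chi)$.

---

**Lemma 6.1.** *Each $f_j$ is $(w_j,\ell_j)$-localized.*

*Proof.* The function $\operatorname{erf}$ is odd, and $1-\operatorname{erf}(y)=\frac2{\sqrt\pi}e^{-y^2}\int_0^\infty e^{-2yt-t^2}dt$. Hence
$$|\operatorname{erf}(y)\mp1|\le e^{-\operatorname{Re}(y^2)}\qquad\text{when }\pm\operatorname{Re}y\ge0.\tag{6.1}$$
On the annulus of Def. 5.1, Lemma 4.1(c) gives $\operatorname{Re}(\zeta^2)\ge2\cos^2\theta-w_j^2/8$. Each $\beta$ occurring in $f_j$ has $\beta^2\in[\ell_j/(2w_j^2),\,2\ell_j/w_j^2]$. So
$$-\beta^2\operatorname{Re}(\zeta^2)\le\ell_j\big(\tfrac14-\cos^2\theta/w_j^2\big).$$
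For $j<J$, the constants $\pm1$ in (6.1) cancel, and the claim follows. For $j=J$, we get $|f_J(\zeta)|\le1+e^{\ell_J/4}$, which suffices because $w_J=2$. □

**Theorem 6.2** (PCP). *With any $\delta$-crude solver and no eigengap assumption, $\mathtt{CrudePCP}$ returns a $(\gamma,\varepsilon)$-approximate PCP in*
$$O\Big(\frac{\log(1/\varepsilon)}\gamma+\frac{\log(1/\gamma)\log^2(1/\varepsilon)}{\log(1/\delta)}\Big)\text{ rounds.}$$

*Proof.* Let $g(x)=\frac12(1+\operatorname{erf}(\beta_0x))=\frac12+\frac12\sum_jf_j(x)$. By Theorem 5.2,
$$\|\xi-g(\mathbf S)\chi\|\le100\sum_je^{-\ell_j}\|\chi\|\le\tfrac\varepsilon2\|\chi\|.\tag{6.2}$$
The function $g$ takes values in $[0,1]$. By (6.1), it is within $e^{-2\ell_0}\le\varepsilon/2$ of $\mathbb 1[x\ge0]$ when $|x|\ge\gamma/3$. Together with (6.2), this gives all three properties in Def. 2.1.

For the cost, $\sum_j\ell_j/w_j=O(L/\gamma)$ and $\sum_j\ell_j^2=O(JL^2+J^3)$. The term $J^3=O(1/\gamma)$ is absorbed by the first sum. □

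**Theorem 6.3** (PCR). *A $(\gamma,\varepsilon)$-approximate PCR can be computed within the same bound, with $\log(1/\lambda\varepsilon)$ in place of $\log(1/\varepsilon)$.*

The proof uses the truncated inverse of [9] and is in Appendix B.

*Remark* 6.4. The feedback sum in Algorithm 1 can be produced by a cascade of $2\ell+2$ short recursions. This takes $O(\ell d)$ operations per step, or $O(dL^2/\gamma)$ for all of Algorithm 2, and never touches $\mathbf A$. The scalars $a_k$ do not depend on the data. We assume exact arithmetic outside the solver, and we have not optimized constants.

## 7 Lower Bounds

In this section, an *$m$-round algorithm* receives $\chi$ and all parameters. It makes at most $m\ge1$ solver calls and at most $m$ products with $\mathbf A^\top\mathbf A$, in any order, and has no other access to $\mathbf A$. It may be adaptive and randomized. It must succeed with probability at least $2/3$ for every dimension, every input, and every $\delta$-crude solver.

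**Theorem 7.1** (PCP). *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $\lambda\le\varepsilon\le\varepsilon_0$ and $\gamma\le1/16$. Every $m$-round algorithm for $(\gamma,\varepsilon)$-approximate PCP has*
$$m=\Omega\Big(\frac{\log(1/\varepsilon)}\gamma+\frac{\log(1/\gamma)\log^2(1/\varepsilon)}{\log(1/\delta)}\Big).$$
*This holds even if $\mathbf A^\top\mathbf A$ has no eigenvalue in $[(1-\gamma)\lambda,(1+\gamma)\lambda]$ and the solver is a fixed linear map.*

**Theorem 7.2** (Chebyshev sums). *Let $p$ be as in Section 3, with $|c_k|\le1$. Let $\lambda\le\min\{\varepsilon,c/n^3\}$ for a small absolute constant $c$. Every $m$-round algorithm that computes $p(\mathbf S)\chi$ to error $\varepsilon\|\chi\|$ has*
$$m\ge\frac{\Phi-O(n\log(nL/\delta))}{\log(4/\delta)}.$$

Some restriction on $\lambda$ is necessary. For constant $\lambda$, a polynomial in $\mathbf A^\top\mathbf A$ of degree $O(L/\gamma)$ solves PCP with no solver at all.

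### 7.1 Linear Schemes

In both theorems the target is $F(\mathbf B)\chi$, with $F(x)=\mathbb 1[x\ge2]$ or $F(x)=p(1-2/x)$.

Call a real symmetric $\mathbf B$ *legal* if its spectrum lies in $[1,1+1/\lambda]$ and, in the case of PCP, avoids $[2-\gamma,2+\gamma]$. Every legal $\mathbf B$ comes from some $\mathbf A$. For legal $\mathbf B$, a successful output is within $2\varepsilon\|\chi\|$ of $F(\mathbf B)\chi$.

Call a pair $(\mathbf B,\mathbf D)$ legal if moreover $\mathbf D\succ0$ and $\|\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}-\mathbf I\|\le\delta$. Then $u\mapsto\mathbf D^{-1}u$ is a $\delta$-crude solver, because $\mathbf B^{1/2}\mathbf D^{-1}\mathbf B^{1/2}$ has the same eigenvalues as $\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}$.

A *linear scheme* is a fixed sequence of steps. Each step applies $\mathbf B$ or $\mathbf D^{-1}$ to a fixed linear combination of $\chi$ and the earlier answers. The output is another such combination.

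**Lemma 7.3.** *Suppose an $m$-round algorithm exists. For any finite list of legal pairs $(\mathbf B_i,\mathbf D_i)$ and vectors $\chi_i$, there is one linear scheme, with $m$ steps of each kind, whose outputs $\xi_i$ satisfy*
$$\sum_i\|\xi_i-F(\mathbf B_i)\chi_i\|^2\le(4\varepsilon)^2\sum_i\|\chi_i\|^2.$$

The proof is in Appendix C.1.

### 7.2 A Determinant Inequality

Let $\Lambda=1/(2\lambda)$. Our hard instances are
$$\mathbf B(x,y,s,\eta)=\begin{pmatrix}x&0&\eta\sqrt\Lambda\\0&y&\eta\sqrt\Lambda\\\eta\sqrt\Lambda&\eta\sqrt\Lambda&\Lambda s\end{pmatrix},\qquad\mathbf D=\mathsf{diag}(x,y,\Lambda),\qquad\chi=\mathbf e_2.$$
To get from the second coordinate to the first, one must pass through the third. Doing so amounts to dividing by $s$.

**Lemma 7.4.** *Let $K\ge4$, $R\le K$ and $\Lambda\ge\max\{4K,1/(2\varepsilon)\}$. Let $x_1,\dots,x_R,y_1,\dots,y_R\in[1,K]$ and $\mathbf C=(F[x_i,y_j])_{i,j}$. Assume that $|\mathbf C_{ij}|\le K$, and that $|F|\le K$ on $[1,\infty)$. Assume also that for all $i,j$ and all $s\in[\frac34,\frac54]$:*

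- *(i) $\mathbf B(x_i,y_j,s,\eta)$ is legal for real $|\eta|\le1/K$;*
- *(ii) $\psi(\eta)=\mathbf e_1^\top F(\mathbf B(x_i,y_j,s,\eta))\mathbf e_2$ extends analytically to the disk $|\eta|\le1/K$, with $|\psi|\le K$ there.*

*Then every $m$-round algorithm satisfies*
$$m\log(4/\delta)\ge\sum_{k=1}^R\log_+\frac{\sigma_k(\mathbf C)}{\varepsilon'},\qquad\text{where }\varepsilon'=\varepsilon\,\big(K(m+L)/\delta\big)^{O(1)}.$$

For these real parameters, $\|\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}-\mathbf I\|\le|s-1|+\sqrt2|\eta|<1$. So the bounds $0\prec\mathbf B\preceq\lambda^{-1}\mathbf I$ hold automatically.

*Proof.* Put $\eta_0=\delta/K$ and $k_0=m+2+\lceil\log_2(1/\varepsilon)\rceil$. Consider the instances with any $i$ and $j$, with $s$ in the $m$-grid of $[1-\frac\delta2,1+\frac\delta2]$, and with $\eta$ in the $k_0$-grid of $[-\eta_0,\eta_0]$. These are $M=R^2(m+1)(k_0+1)$ legal pairs. Lemma 7.3 gives one scheme with error at most $4\varepsilon\sqrt M$ on each of them.

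The first coordinate of the scheme's output is a polynomial in $\eta$ of degree at most $m$. Let $\mathbf Q(s)_{ij}$ be its coefficient of $\eta^2$.

**Step I: $s\mathbf Q(s)$ is close to $-\mathbf C$.** By (ii) and Cauchy's estimates, $\psi$ is within $K\varepsilon$ of its Taylor polynomial of degree $k_0$ on $[-\eta_0,\eta_0]$. Let $s$ be a grid point. By Fact 2.5(b), $\mathbf Q(s)_{ij}$ differs from the coefficient of $\eta^2$ in $\psi$ by at most $k_0^3(4\sqrt M+K)\varepsilon/\eta_0^2$.

Expanding the resolvent in Cauchy's formula shows that this coefficient is $\Lambda F[x_i,y_j,\mu]$, where $\mu=\Lambda s\ge3K$. Moreover,
$$\big|\mu F[x_i,y_j,\mu]+\mathbf C_{ij}\big|=\Big|\frac{\mu F[y_j,\mu]-x_i\mathbf C_{ij}}{\mu-x_i}\Big|\le\frac{4K^2}\Lambda\le8K^2\varepsilon.$$
Hence, for an $\varepsilon'$ of the stated form,
$$\|\mathbf C+s\mathbf Q(s)\|\le\varepsilon'\qquad\text{at every grid point }s.\tag{7.1}$$

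**Step II: $\mathbf Q$ factors through $\mathbb R^m$.** For $c\in\{1,2,3\}$, let $q_c,o_c\in\mathbb R^m$ list the $c$-th coordinates of the inputs and outputs of the $m$ products with $\mathbf B$. The matrix $\mathbf D$ is diagonal, so the solver steps can be eliminated one coordinate at a time. This gives
$$q_1=\mathbf M(x)o_1,\qquad q_2=\mathbf M(y)o_2+b(y),\qquad q_3=\mathbf M(\Lambda)o_3,$$
where $\mathbf M(\cdot)$ is strictly lower triangular. The first coordinate of the output is $l(x)^\top o_1$. The functions $\mathbf M$, $b$ and $l$ depend only on the scheme.

The first and third rows of $\mathbf B$ now give
$$o_1=\eta\sqrt\Lambda\,(\mathbf I-x\mathbf M(x))^{-1}q_3,\qquad q_3=\eta\sqrt\Lambda\,(\mathbf I-s\Lambda\mathbf M(\Lambda))^{-1}\mathbf M(\Lambda)(q_1+q_2).$$
At $\eta=0$, we have $q_1=0$, and $q_2$ depends only on $y$. Therefore
$$\mathbf Q(s)=\mathbf X(\mathbf I-s\mathbf M_0)^{-1}\mathbf Y,$$
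where $\mathbf M_0=\Lambda\mathbf M(\Lambda)$, and where $\mathbf X\in\mathbb R^{R\times m}$ and $\mathbf Y\in\mathbb R^{m\times R}$ do not depend on $s$.

**Step III: the determinant.** Let $r$ be the number of singular values of $\mathbf C$ that exceed $\varepsilon'$. Compress $\mathbf C$, $\mathbf X$ and $\mathbf Y$ to the corresponding singular vectors, obtaining $\mathbf\Sigma=\mathsf{diag}(\sigma_1,\dots,\sigma_r)$, $\mathbf X'$ and $\mathbf Y'$. Since $\det(\mathbf I-s\mathbf M_0)=1$,
$$\Delta(s):=\det\big(\mathbf\Sigma+s\mathbf X'(\mathbf I-s\mathbf M_0)^{-1}\mathbf Y'\big)=\det\begin{pmatrix}\mathbf I-s\mathbf M_0&-s\mathbf Y'\\\mathbf X'&\mathbf\Sigma\end{pmatrix}.$$
Only $m$ rows on the right involve $s$, so $\deg\Delta\le m$. By (7.1), $|\Delta|\le(\varepsilon')^r$ on the grid. Fact 2.5(a) then gives
$$\sigma_1\cdots\sigma_r=\Delta(0)\le(\varepsilon')^r(4/\delta)^m.\qquad\square$$

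### 7.3 Proof of Theorem 7.1

**The first term.** Take the $1\times1$ legal pairs $\mathbf B=\mathbf D=2e^{\pm\theta}$, where $\theta>0$ and $\cosh\theta$ runs over the $2m$-grid of $[\cosh\gamma,\cosh\frac12]$. The solver is exact on these pairs. A scheme multiplies $\chi$ by $q(\mathbf B)$, where $q$ is a Laurent polynomial with exponents in $[-m,m]$.

Such polynomials form a linear space, and Lemma 7.3 allows arbitrary weights $\chi_i^2$. By the minimax theorem, some $q$ has error at most $4\varepsilon$ at all of these points. Consider
$$1-\big(q(2e^\theta)-q(2e^{-\theta})\big)^2.$$
This is a polynomial of degree at most $2m$ in $\cosh\theta$. It has modulus at most $20\varepsilon$ on the grid, and it equals $1$ at $\cosh\theta=1$. Fact 2.5(a) gives $1\le20\varepsilon\,e^{O(m\gamma)}$, so $m=\Omega(L/\gamma)$.

**The second term.** Let $c>0$ be a small absolute constant. If $1/\gamma>L^2$ or $\delta<\varepsilon^c$, the second term is $O(L/\gamma)$ and we are done. So assume $1/\gamma\le L^2$ and $\delta\ge\varepsilon^c$. We may then also assume $m\le L^3$. Apply Lemma 7.4 with
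$$K=L^3,\qquad R=\Big\lfloor\frac{L}{20}\log\frac1{4\gamma}\Big\rfloor,\qquad h=\frac1R\log\frac1{4\gamma},\qquad a_i=\tfrac12e^{-ih},\qquad x_i=2+a_i,\qquad y_i=2-a_i.$$
Then $a_i\in[2\gamma,\frac12]$ and $\mathbf C_{ij}=1/(a_i+a_j)$. For small $c$ and $\varepsilon_0$, the numerical hypotheses hold, $1/K\le\gamma/4$, and $\varepsilon'\le\sqrt\varepsilon$.

To check (i) and (ii), let $\mathbf J=\mathsf{diag}(1,1,\Lambda^{-1/2})$, and let $\eta$ be complex with $|\eta|\le\gamma/4$. Suppose that $|z|\le3$ and that $z$ is at distance at least $\gamma$ from $x_i$ and $y_j$. The diagonal entries of $\mathbf J(z\mathbf I-\mathbf B)\mathbf J$ have modulus at least $\gamma$, and its off-diagonal part has norm at most $\gamma/2$. Hence $\|(z\mathbf I-\mathbf B)^{-1}\|\le2/\gamma$.

Taking $z\in[0,1]\cup[2-\gamma,2+\gamma]$ proves (i). For real $\eta$, continuity from $\eta=0$ shows that $\mathbf B$ has exactly one eigenvalue below $2$, and that it lies inside the circle $|z-y_j|=\gamma$. So
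$$\psi(\eta)=-\frac1{2\pi i}\oint_{|z-y_j|=\gamma}\mathbf e_1^\top(z\mathbf I-\mathbf B)^{-1}\mathbf e_2\,dz.$$
The right side is analytic in $\eta$ and bounded by $2$. This proves (ii).

By Cauchy's determinant formula,
$$\det\mathbf C=\prod_i\frac1{2a_i}\prod_{i<j}\tanh^2\frac{(j-i)h}2.$$
We have $\int_0^\infty\log\coth(u/2)\,du=\pi^2/4$ and $h\ge20/L$. Therefore
$$\log\det\mathbf C\ge-2R\sum_{k\ge1}\log\coth\frac{kh}2\ge-\frac{\pi^2R}{2h}\ge-\frac{RL}4.$$
Lemma 7.4 now gives
$$m\log(4/\delta)\ge\log\det\mathbf C+\frac{RL}2\ge\frac{RL}4=\Omega\big(L^2\log(1/\gamma)\big).\qquad\square$$

Theorem 7.2 follows from the same lemma with Chebyshev nodes; see Appendix C.2.

## 8 Conclusion

- We determined the worst-case number of rounds for PCP up to a constant factor, jointly in $\gamma$, $\varepsilon$ and the solver accuracy $\delta$. The upper bound carries over to PCR.
- For small $\gamma$, residual feedback lets a constant-accuracy solver match an exact one.
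- For a general Chebyshev sum, the total number of digits is governed by a Hankel log-determinant, up to an additive term nearly linear in the degree.

# Appendix

## A Proof of Lemma 4.1

Write $z=\rho e^{i\theta}$ with $0<\rho<1$, and put $c=\cos\theta$ and $s=\sin\theta$. The triple-angle formulas give
$$\zeta(z)=c\,(\mu+2\rho^3s^2)-i\,s\,(\kappa+2\rho^3c^2),\qquad\mu=\frac3{2\rho}+\rho-\frac{\rho^3}2,\qquad\kappa=\frac3{2\rho}-\rho-\frac{\rho^3}2.$$
Here $\mu\ge\rho^{-1}+\rho\ge2$. Also $\kappa=0$ at $\rho=1$, and $-d\kappa/d\rho=1+\frac32(\rho^2+\rho^{-2})$. So $\kappa\ge4h$ always, and $\kappa\le5h$ when $\rho\ge0.9$.

If $s\ne0$, then $\zeta$ is not real. If $s=0$, then $|\zeta|\ge2$. This proves the first assertion. From now on, let $\rho\ge0.9$.

**(a)** We have $|1+z^2|^2=(1-\rho^2)^2+4\rho^2c^2\le4(h^2+c^2)$. If $|c|\ge3/4$, then $|\operatorname{Re}\zeta|\ge3/2$. Otherwise $s^2\ge7/16$, and $|\operatorname{Im}\zeta|\ge0.66(4h+c^2)$. In both cases, $\zeta$ is at distance at least $(h+c^2)/3$ from $[-1,1]$. Since $\mathbf S$ is symmetric, $\|\mathbf G\|\le3/(h+c^2)$, and (a) follows.

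**(b)** By diagonalizing $\mathbf S$, it suffices to treat $g=1/(\zeta-x)$ with $x\in[-1,1]$. This function has real Taylor coefficients and begins with $\frac23z$. Hence
$$\frac\rho3=\frac1{2\pi}\int s\operatorname{Im}g\,d\theta=\frac1{2\pi}\int s^2(\kappa+2\rho^3c^2)|g|^2d\theta\ge\frac{4h}{2\pi}\int s^2|g|^2d\theta.$$
So the arcs where $|c|\le3/4$ contribute at most $\frac{16}7\cdot\frac1{12h}$ to $\|g\|_\rho^2$. On the remaining arcs, $|g|^2\le4\le0.4/h$. The total is less than $1/h$.

**(c)** We have $|\operatorname{Re}\zeta|\ge2|c|$. Since $2|cs|\le1$, we also have $|\operatorname{Im}\zeta|\le5h+|c|$. Therefore
$$\operatorname{Re}(\zeta^2)\ge4c^2-(5h+|c|)^2\ge2c^2-50h^2.$$
Finally, $|z\zeta'|\le\frac3{2\rho}+\rho+\frac32\rho^3\le5$. □

## B Proof of Theorem 6.3

Assume $\|b\|=1$. Put $M=\lceil\log_2(4/\varepsilon)\rceil$, $\varepsilon_1=\varepsilon\lambda/(4M)$ and $\tau=\varepsilon_1/(4M)$. Let $s_0=\mathtt{CrudePCP}(\mathbf A^\top b,\gamma,\varepsilon_1)$. For $1\le i\le M$, let $s_i$ be the solution returned by $\mathtt{Refine}(s_{i-1},\tau)$. Output $x=\lambda^{-1}\sum_{i=1}^Ms_i$. The number of rounds is within the stated bound.

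By (2.1), $\|s_i-\mathbf B^{-1}s_{i-1}\|\le\tau\|s_{i-1}\|$. So $\|s_i\|\le(1+\tau)^M(1+\varepsilon_1)\le2$. Let $g$ be the function in (6.2), taken at accuracy $\varepsilon_1$. Then
$$\|s_i-\mathbf B^{-i}g(\mathbf S)\mathbf A^\top b\|\le\varepsilon_1/2+2M\tau=\varepsilon_1.$$
Hence $x$ is within $\varepsilon/4$ of $\bar x=\lambda^{-1}\sum_{i=1}^M\mathbf B^{-i}g(\mathbf S)\mathbf A^\top b$.

On eigenvalues below $(1-\gamma)\lambda$, we have $g\le\varepsilon_1$. So $\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})\bar x\|\le\varepsilon/4$.

Now consider an eigenvector of $\mathbf A\mathbf A^\top$ with eigenvalue $t\lambda$. Along it, $\mathbf A\bar x$ equals $b$ times the factor
$$\big(1-(1+t)^{-M}\big)\,g\Big(\frac{t-1}{t+1}\Big)\in[0,1].$$
This factor is at least $1-\varepsilon/2$ when $t\ge1+\gamma$. The corresponding factor for $\mathbf Ax^*$ is $\mathbb 1[t\ge1+\gamma]$. Thus $\|\mathbf A\bar x-b\|\le\|\mathbf Ax^*-b\|+\varepsilon/2$. Both requirements for $x$ follow. □

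## C Appendix for Section 7

### C.1 Proof of Lemma 7.3

Let $(\mathbf B_0,\mathbf D_0,\chi_0)$ be the direct sum of the instances, and let $k$ be its dimension. Let $\mathbf B_0$ and $\mathbf D_0$ act by left multiplication on $E=\mathbb R^{k\times n}$, with the Frobenius norm and with $n$ large. Take the input vector $\chi_0\mathbf e_1^\top$.

Rotate this instance by a Haar-random orthogonal map $\mathbf U$ of $E$, and run the algorithm on the result. Fix the algorithm's coins so that it still succeeds with probability at least $2/3$. Padding if necessary, let $q_1,\dots,q_{2m}$ be its queries and $q_{2m+1}$ its output, all pulled back by $\mathbf U^\top$. Let $V_t$ be the span of $\chi_0\mathbf e_1^\top$, the first $t$ queries, and their answers.

Following [5] and [17, Lemma 4], we construct independent standard Gaussians $Z_t\in E$ with
$$q_t\in V_{t-1}+\mathbb RZ_t.\tag{C.1}$$
Condition on the vectors spanning $V_{t-1}$, on their images under $\mathbf U$, and on $Z_1,\dots,Z_{t-1}$. Inductively, $\mathbf U$ is then a uniformly random isometry from $V_{t-1}^\perp$ to $(\mathbf UV_{t-1})^\perp$. The vector $\mathbf Uq_t$ is determined by this information. So the component of $q_t$ in $V_{t-1}^\perp$ is either zero or has a uniformly random direction.

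In the first case, draw $Z_t$ afresh. In the second, give that direction an independent chi-distributed length, and add an independent standard Gaussian in $V_{t-1}$. Either way, $Z_t$ is conditionally standard Gaussian and (C.1) holds. Revealing $q_t$, $Z_t$ and then the answer exposes $\mathbf U$ only on $V_t$, so the induction continues.

Let $\mathbf\Pi$ project $\mathbb R^n$ onto the orthogonal complement of all rows of $Z_1,\dots,Z_{2m+1}$. Then $\mathbb E\|\mathbf e_1-\mathbf\Pi\mathbf e_1\|^2\le k(2m+1)/n$. So for large $n$, there is an outcome in which the algorithm succeeds and $\|\mathbf\Pi\mathbf e_1\|\ge1/2$. Fix such an outcome, and put $v=\mathbf\Pi\mathbf e_1/\|\mathbf\Pi\mathbf e_1\|^2$.

The map $X\mapsto Xv$ has norm at most $2$ and commutes with left multiplication. It sends every $Z_t$ to zero, and it sends $\chi_0\mathbf e_1^\top$ to $\chi_0$. By (C.1), it turns this run into a linear scheme on $(\mathbf B_0,\mathbf D_0,\chi_0)$ with error at most $4\varepsilon\|\chi_0\|$. A linear scheme acts separately on the summands, which proves the lemma. □

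### C.2 Proof of Theorem 7.2

We may assume $m\le\Phi$, and we have $\Phi\le n\log(2n/\varepsilon)$. Let $t_1,\dots,t_n$ be the zeros of $\mathcal T_n$. They are at distance $\Omega(n^{-2})$ from $\pm1$. Apply Lemma 7.4 with $R=n$, $x_i=y_i=2/(1-t_i)$ and $K=C_1n^3$, where $C_1$ is a large constant. Since $\mathbf C_{ij}=2p[t_i,t_j]/(x_ix_j)$ and $|p'|\le n^3$ on $[-1,1]$, the numerical hypotheses hold.

Let $\eta$ be complex with $|\eta|\le1/K$. Then $\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}$ is within $\sqrt2/K$ of $\mathsf{diag}(1,1,s)$. So $\mathbf S=\mathbf I-2\mathbf B^{-1}$ is within $O(1/K)$ of a diagonal matrix with entries in $[-1+\Omega(n^{-2}),1]$. For real $\eta$, this gives $\mathbf S\succeq-\mathbf I$, which proves (i).

On the curve at distance $n^{-2}$ from $[-1,1]$, the resolvent of $\mathbf S$ has norm at most $2n^2$, and $|p|=O(n)$. Cauchy's formula gives $\|p(\mathbf S)\|=O(n^3)$, with a constant independent of $C_1$. This proves (ii).

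Taking divided differences in the Chebyshev recurrence and applying Fact 2.4 gives
$$p[t,t']=2\sum_{i,j<n}\mathcal U_i(t)\,c_{i+j+1}\,\omega_j\mathcal T_j(t').$$
The matrix $(\mathcal T_j(t_i))$ has an inverse of norm $O(1)$, by discrete orthogonality. The matrix $(\mathcal U_j(t_i))$ does too, because $\mathcal T_0=\mathcal U_0$, $2\mathcal T_1=\mathcal U_1$ and $2\mathcal T_j=\mathcal U_j-\mathcal U_{j-2}$. Since $x_i=O(n^2)$, it follows that $\sigma_k(\mathbf C)\ge\sigma_k(\mathbf H)/n^{O(1)}$. Lemma 7.4 therefore yields
$$m\log(4/\delta)\ge\sum_k\log_+\frac{\sigma_k(\mathbf H)}\varepsilon-O\big(n\log(nL/\delta)\big).$$
The sum is at least $\Phi-\frac n2\log2$. □
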